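# Discretisation Errors Need Not Accumulate in Continuous-Time Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how discretisation errors accumulate in the time-bounded reachability problem for continuous-time Markov games whose rates are normed to 1. The level-$k$ $\varepsilon$-nets of Fearnley, Rabe, Schewe and Zhang make an error of $O(\varepsilon^{k+1})$ on each interval, and the known guarantee adds these up to $O(\varepsilon^kT)$ for time bound $T$. We show that, for an absorbing goal and $\varepsilon\le 1/4$, single nets have error at most $\varepsilon/2$, whatever the time bound and the size of the game. For each fixed $k$ we give a variant of level-$k$ nets whose worst-case error, over all time bounds and all games with an absorbing goal, is $\Theta(\varepsilon^{(k+1)/2})$. The number of intervals therefore becomes linear in $T$. For arbitrary goal sets these upper bounds gain a factor $O(\sqrt{\log T})$, and the worst-case error of single nets first reaches $1/2$ at $T=\exp(\Theta(\varepsilon^{-2}))$. The original nets of level $k\ge3$ behave differently: for arbitrary goal sets, small $\varepsilon$ and $T\geq 2$, their worst-case error is $\Theta(\varepsilon^k\sqrt T)$ until it reaches a constant.

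## 1 Introduction

Continuous-time Markov decision processes (CTMDPs) and Markov games model systems that combine random delays with control. Their basic model checking problem is *time-bounded reachability*: approximate the optimal probability of being in a goal set $G$ at a deadline $T$. When $G$ is absorbing, this is the probability of reaching $G$ in time. We scale time so that transitions occur at rate 1.

The standard approach cuts time into intervals of length $\varepsilon$. The analysis of Neuhäußer and Zhang [13] gives an error of $O(\varepsilon T)$, so that precision $\pi$ costs $O(T^2/\pi)$ intervals. A bound of the same order is used for Markov automata [10]. Fearnley, Rabe, Schewe and Zhang [8] introduced a hierarchy of single, double, triple and higher $\varepsilon$-nets. Level $k$ has error $O(\varepsilon^kT)$ and needs $O(T(T/\pi)^{1/k})$ intervals. Adaptive methods for one-player models [4, 5, 6] often do much better in practice, but rely on error estimates computed for the instance at hand.

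The a priori bounds above all add up the errors of the individual intervals. This paper asks whether the errors of $\varepsilon$-nets really do add up.

Two partial answers are available. For Markov chains, single nets replace a Poisson distribution by a binomial one, and these are within total variation distance $\varepsilon$ for every $T$ [2]. This argument does not extend to games, because the players observe when each transition occurs. For games, one can use the theory of nonexpansive maps. It gives Euler estimates of order $\sqrt{\varepsilon T}$ (see [15]), and it shows that values change at speed $O(1/\sqrt t)$ when time $t$ remains [1, 3, 7]. The latter fact readily improves $\varepsilon^kT$ to $\varepsilon^k\sqrt T$. We know of no earlier bound, even for CTMDPs, that grows more slowly than $\sqrt T$ and is independent of the model.

**Our contribution.** For absorbing goals, we show that the error of single nets is at most $\varepsilon/2$ for every time bound. For $T=10^4$ and $\pi=10^{-4}$, the guaranteed number of intervals falls from $10^{12}$ to $5\cdot10^7$, with no change to the algorithm.

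We extend this to every level by introducing *positive nets*, which are computed by the same operations as the nets of [8]. For absorbing goals, their worst-case error over all time bounds is $\Theta(\varepsilon^{(k+1)/2})$, the square root of the step error. The original double nets behave in the same way for $T\le\varepsilon^{-3}$. The original nets of level three and above do not: for general goal sets their errors can accumulate, and over long horizons they are less accurate in the worst case than single nets. Table 1 collects the results.

| Technique | Bound of [8] | Absorbing goal | Arbitrary goal |
|---|---|---|---|
| Single nets | $O(\varepsilon T)$ | $\Theta(\varepsilon)$, at most $\varepsilon/2$ | $O(\varepsilon\sqrt{\log T})$ |
| Double nets, $T\le\varepsilon^{-3}$ | $O(\varepsilon^2T)$ | $\Theta(\min\{\varepsilon^2\sqrt T,\varepsilon^{3/2}\})$ | $O(\varepsilon^{3/2}\sqrt{\log(1+\varepsilon T)})$ |
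| Level $k\ge3$, $T\le c\varepsilon^{-2k}$ | $O(\varepsilon^kT)$ | $O(\varepsilon^k\sqrt T)$ | $\Theta(\varepsilon^k\sqrt T)$ |
| Positive nets, level $k$ | – | $\Theta(\min\{\varepsilon^k\sqrt T,\varepsilon^{(k+1)/2}\})$ | $O(\varepsilon^{(k+1)/2}\sqrt{\log(1+\varepsilon^{k-1}T)})$ |

*Table 1. Worst-case global error over normed games, for fixed $k$, small $\varepsilon$ and $T\ge\ln^2(1/\varepsilon)$.*

Our method represents one step of a net exactly by a stopping time of the Poisson process that drives the game. A player can then simulate the discretised game inside the real one, and correct the drift of the simulation by changing its speed. The idea of embedding a discrete scheme by stopping times is familiar from binomial approximations of Brownian games [12]. Measuring the cost of steering by relative entropy is in the spirit of Föllmer [9]. The method also yields near-optimal strategies for both players. Unlike those of [8], they use memory.

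## 2 Preliminaries

**Definition 1.** A *normed Markov game* has a finite set $L$ of locations, each owned by Max (the reachability player) or Min (the safety player). Each location $l$ has a finite nonempty set $\Sigma(l)$ of actions, and each action $a$ has a distribution $\mathbf P(l,a,\cdot)$ on $L$. The game is a CTMDP if one player owns every location. A goal set $G\subseteq L$ is *absorbing* if no transition leaves it.

A game with exit rates at most $\lambda$ reduces to a normed game with time bound $\lambda T$ by uniformisation [8, 14].

**Schedulers and Strategies.** Transitions occur at the points of a Poisson process of rate 1, which we call *ticks*. At a tick, the owner of the current location chooses an action, as a measurable function of the timed history and the current time. These are late schedulers. Max maximises, and Min minimises, the probability of being in $G$ at the deadline. The game has a value, and both players have optimal strategies [14].

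**Characterisation of $f$.** For $x\in\mathbb R^L$ let
$$Bx(l)=\operatorname*{opt}_{a\in\Sigma(l)}\sum_{l'}\mathbf P(l,a,l')\,x(l'),\qquad Fx=Bx-x,$$
where opt is max or min according to the owner of $l$. The map $B$ is monotone and nonexpansive in the maximum norm $\|\cdot\|$. It commutes with adding constants and with multiplication by positive scalars. The vector $f(t)$ of values when time $t$ *remains* satisfies
$$\dot f=Ff,\qquad f(0)=x_0:=\mathbf 1_G .$$

**Nets and their global error.** Given the vector $x$ at one end of an interval, the nets of [8] compute
$$p_0(\tau)=x,\qquad p_j(\tau)=x+\int_0^\tau Fp_{j-1}(v)\,dv\qquad(0\le\tau\le\varepsilon).$$
One step of the level-$k$ net is $A_kx=p_k(\varepsilon)$. Since $F$ is 2-Lipschitz,
$$\|p_j(\tau)-p_{j-1}(\tau)\|\le \frac{2^{j-1}\tau^j}{j!}\|Fx\|\le\varepsilon^j\|Fx\|.\tag{1}$$

For a scheme $A$ with step $\varepsilon$, let $\mathcal E(A,T)$ be the supremum of $\|A^nx_0-f(n\varepsilon)\|$ over all normed games, all goal sets and all $n$ with $n\varepsilon\le T$. Let $\mathcal E_{\rm abs}(A,T)$ be the same supremum over absorbing goals. By continuity, requiring rational probabilities changes neither.

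Throughout, $0<\varepsilon\le1/4$ and arithmetic is exact. Positive constants $c,C$, asymptotic notation, and the meaning of "small $\varepsilon$" depend only on $k$. We write $y_+=\max(y,0)$, $y_-=(-y)_+$, $\operatorname{clip}y=\max(-1,\min(1,y))$, and
$$\omega(t)=\min(1,t^{-1/2}),\qquad e_j(\tau)=\sum_{r=0}^j\tau^r/r!.$$

For lower bounds it is convenient to replace $\mathbf 1_G$ by an arbitrary vector $x_0$ of terminal *payoffs*.

**Lemma 1.** Let $A$ be any scheme in this paper. If some game with payoffs in $[-b,b]$ has $\|A^nx_0-f(n\varepsilon)\|\ge\eta$, then $\mathcal E(A,n\varepsilon)\ge\eta/(4b)$. If the payoff never decreases along a transition, the same bound holds for $\mathcal E_{\rm abs}$.

## 3 The Global Error for Normed Markov Games

We first bound the error of a general class of schemes, which we call clocks. We then treat each kind of net in turn. Proofs that are not given here are in the appendices.

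### 3.1 Clocks

**Definition 2.** The only *rule* of depth 0 is to stop at once. A rule $R$ of depth $j\ge1$ consists of a timeout $d\ge0$ and a measurable family $(R_u)_{0\le u\le d}$ of rules of depth $j-1$. It waits for a tick. If none arrives within time $d$, it stops. If one arrives after time $u\le d$, it continues as $R_u$.

A rule defines a monotone nonexpansive operator. This is the identity at depth 0, and otherwise
$$Rx=e^{-d}x+\int_0^de^{-u}BR_ux\,du.\tag{2}$$

Let $\rho$ be the duration of a run on ticks of rate 1, and let $J$ be the number of ticks in it. We call $R$ an *$\varepsilon$-clock* if $\mathbb E\rho=\varepsilon$ and always $\rho\le3\varepsilon/2$. For bounded $\rho$, optional stopping gives $\mathbb EJ=\mathbb E\rho$. We measure the quality of a clock by
$$\mu=\mathbb E|\rho-\varepsilon|/\varepsilon,\qquad\sigma^2=\operatorname{Var}(\rho)/\varepsilon .$$
Since $|\rho-\varepsilon|\le\varepsilon$, we have $\sigma^2\le\varepsilon\mu$.

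Let $T=n\varepsilon$ and $x_i=R^ix_0$. A *clock strategy* divides the play into rounds $n,n-1,\dots,1$. Round $i$ starts with time $S_i$ left, where $S_n=T$. In it, the player runs $R$ with time stretched by a factor $c_i$, where $c_n=1$. Thus
$$S_{i-1}=S_i-c_i\rho_i,$$
where $\rho_i$ is the unstretched duration of the run. At a tick of round $i$ after which the remaining rule is $R'$, the player chooses an action that attains the optimum in $BR'x_{i-1}$. After round 1 the player acts arbitrarily.

The factor $\bar c_i=S_i/(i\varepsilon)$ would make the remaining rounds fill the remaining time on average. For an arbitrary goal, both players use the *two-sided* choice $c_i=\bar c_i$. For an absorbing goal, finishing early does not harm Max and finishing late does not harm Min. They then use the *one-sided* choices
$$c_i=\min(c_{i+1},\bar c_i)\ \text{ for Max},\qquad c_i=\max(c_{i+1},\bar c_i)\ \text{ for Min}.$$

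**Theorem 1.** For every $\varepsilon$-clock $R$, every normed game and every $T=n\varepsilon$, we have $\|R^nx_0-f(T)\|\le\eta$, where we may take

(a) $\eta=\frac45\sigma$ if $G$ is absorbing;

(b) $\eta=\sigma\sqrt{\ln(n/m)}+2\mu\sqrt{m\varepsilon}$ for any $G$ and any integer $1\le m\le n$.

The one-sided clock strategies in case (a), and the two-sided ones in case (b), are $2\eta$-optimal.

The intuition for (a) is as follows. The drift of the simulation is a random walk, and a one-sided strategy corrects it only when it sets a new record. When time $t$ is left, records accrue at rate about $\sigma/\sqrt{T-t}$, and a unit of correction costs about $1/\sqrt t$. The integral of their product over $[0,T]$ does not depend on $T$.

### 3.2 Single $\varepsilon$-Nets

The single net $A_1x=(1-\varepsilon)x+\varepsilon Bx$ is the rule of depth 1 with timeout $d=-\ln(1-\varepsilon)\le\varepsilon+\varepsilon^2$. It has $\mathbb E\rho=\varepsilon$ and $\mathbb E\rho^2=2(\varepsilon-(1-\varepsilon)d)$. Hence $\mu\le2\varepsilon$ and
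$$\sigma^2=\sum_{j\ge3}\frac{2\varepsilon^{j-1}}{j(j-1)}\le\varepsilon^2\Big(\frac13+\frac{\varepsilon}{6(1-\varepsilon)}\Big)\le\frac7{18}\varepsilon^2 .$$
Since $\frac45\sqrt{7/18}<\frac12$, Theorem 1 with $m=\min(n,\lceil1/\varepsilon\rceil)$ gives the following.

**Theorem 2.** For all $\varepsilon\le1/4$ and all $T$,
$$\mathcal E_{\rm abs}(A_1,T)\le\varepsilon/2,\qquad\mathcal E(A_1,T)=O\big(\varepsilon\sqrt{\ln(1+T)}\big).$$
In particular, for an absorbing goal, $\lceil T/(2\pi)\rceil$ intervals suffice for any precision $\pi\le1/8$.

A discretisation that moves with probability $1-e^{-\delta}$ per step is the single net with $\varepsilon=1-e^{-\delta}$. The theorem applies to it provided that it is run for $T/\varepsilon$ steps, rather than $T/\delta$.

The first bound has the right order. A single transition into the goal has error $e^{-n\varepsilon}-(1-\varepsilon)^n$, which is $\Omega(\varepsilon)$ for $n=\lfloor1/\varepsilon\rfloor$. The next result shows that $\sqrt{\ln T}$ in the second bound cannot be replaced by any function that is $o(\sqrt{\ln T})$.

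**Theorem 3.** There is a constant $C$ such that, for every small $\varepsilon$, single nets have error at least $1/2$ on some normed CTMDP with a non-absorbing goal and $T\le\exp(C/\varepsilon^2)$.

In this CTMDP the controller forecasts the number of remaining ticks at many time scales. Discretisation reduces the variance of that number by the factor $1-\varepsilon$, so every forecast becomes slightly too accurate.

### 3.3 Positive $\varepsilon$-Nets

Higher nets iterate $F=B-I$, and the subtraction introduces negative weights. We instead iterate $B$, normalise at the end, and adjust the length of the interval:
$$y_0(\tau)=x,\qquad y_j(\tau)=x+\int_0^\tau By_{j-1}(v)\,dv,\qquad A_k^+x=\frac{y_k(h)}{e_k(h)}.$$
Here $h$ is the unique positive solution of $h\,e_{k-1}(h)/e_k(h)=\varepsilon$.

We have $A_1^+=A_1$. Like $p_j$, the function $y_j$ is obtained by integrating upper and lower envelopes of piecewise polynomials of degree at most $j-1$. The procedures of [8] for a single interval therefore apply. For example, a positive double net needs one envelope of lines per location.

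We call an $\varepsilon$-clock *regular* if it has the following two properties:

1. After any tick, the expected number of further ticks in the run is at most $\varepsilon$.
2. With probability at least $\varepsilon/8$, the run has a tick, and after its first tick this expectation is at least $\varepsilon/2$.

**Lemma 2.** We have $\varepsilon\le h\le4\varepsilon/3$. The operator $A_k^+$ is an $\varepsilon$-clock of depth $k$ with $\sigma^2\le h^{k+1}/k!$ and $\mu=O(\varepsilon^k)$. It is regular if $k\ge2$.

**Lemma 3.** Let $R$ be a regular $\varepsilon$-clock of depth $k\ge2$. For small $\varepsilon$ and $T\ge\ln^2(1/\varepsilon)$,
$$\mathcal E_{\rm abs}(R,T)=\Omega\big(\min\{\varepsilon^k\sqrt T,\varepsilon^{(k+1)/2}\}\big).$$

We combine these lemmas with Theorem 1, taking $m=\min(n,\lceil\varepsilon^{-k}\rceil)$. The lower bound for $k=1$ was given above.

**Theorem 4.** For every fixed $k\ge1$, all $\varepsilon\le1/4$ and all $T$,
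$$\mathcal E_{\rm abs}(A_k^+,T)\le\tfrac45\sqrt{h^{k+1}/k!},\qquad\mathcal E(A_k^+,T)=O\Big(\varepsilon^{(k+1)/2}\sqrt{\ln(1+\varepsilon^{k-1}T)}\Big).$$
For small $\varepsilon$ and $T\ge\ln^2(1/\varepsilon)$,
$$\mathcal E_{\rm abs}(A_k^+,T)=\Theta\big(\min\{\varepsilon^k\sqrt T,\varepsilon^{(k+1)/2}\}\big).$$

For an absorbing goal, $T\ge1$ and $\pi\le1$, the number of intervals needed for precision $\pi$ is therefore
$$O\Big(T\cdot\min\big\{\pi^{-2/(k+1)},(\sqrt T/\pi)^{1/k}\big\}\Big),$$
compared with $O(T(T/\pi)^{1/k})$ in [8].

### 3.4 Double $\varepsilon$-Nets

We return to the original nets. The following bound holds at every level. It is a consequence of a theorem of Bravo, Cominetti and Pavez-Signé [3].

**Lemma 4.** If $1\le T\le10^{-4}\varepsilon^{-2k}$, then $\mathcal E(A_k,T)\le24\varepsilon^k\sqrt T$. Moreover, $\|FA_k^i\mathbf 1_G\|\le3\omega(i\varepsilon)$ whenever $i\varepsilon\le T$.

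Double nets do better than this, because their negative weight nearly cancels against positive weight on nearby vectors.

**Lemma 5.** There is a regular $\varepsilon$-clock $\tilde A_2$ of depth 2, with $\mu=O(\varepsilon^2)$, such that $\|A_2x-\tilde A_2x\|\le\frac14\varepsilon^4\|Fx\|$ for all $x$.

**Theorem 5.** For small $\varepsilon$ and $\ln^2(1/\varepsilon)\le T\le\varepsilon^{-3}$,
$$\mathcal E_{\rm abs}(A_2,T)=\Theta\big(\min\{\varepsilon^2\sqrt T,\varepsilon^{3/2}\}\big),\qquad\mathcal E(A_2,T)=O\big(\varepsilon^{3/2}\sqrt{\ln(1+\varepsilon T)}\big).$$

**Proof.** Since $\tilde A_2$ is nonexpansive, Lemmas 4 and 5 show that the iterates of $A_2$ and $\tilde A_2$ differ by at most $\frac34\varepsilon^4\sum_{i<n}\omega(i\varepsilon)=O(\varepsilon^3\sqrt T)$. In the stated range, $\varepsilon^3\sqrt T\le\min\{\varepsilon^2\sqrt T,\varepsilon^{3/2}\}$. The upper bounds follow from Theorem 1 for $\tilde A_2$. For the lower bound, apply Lemma 3 at time bound $\min(T,1/\varepsilon)$, where the difference between the two schemes is of lower order. ∎

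### 3.5 Triple $\varepsilon$-Nets and Beyond

From level three onwards, the bound of Lemma 4 is attained.

**Theorem 6.** For every $k\ge3$ there is $c>0$ such that, for small $\varepsilon$ and $2\le T\le c\varepsilon^{-2k}$,
$$\mathcal E(A_k,T)=\Theta(\varepsilon^k\sqrt T).$$

In the game that we construct, Min can hold the payoff at zero by refusing to leave a cycle. We offer her one extra move for each interval. This move looks attractive to the approximation $p_{k-2}$ but not to $p_{k-1}$. Through the negative weights, it *raises* the computed value of her location, and Max collects the increase in every interval.

At $T=c\varepsilon^{-6}$, triple nets thus have constant worst-case error. Single nets with the same $\varepsilon$ have error $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$ on every game.

## 4 Conclusion

For absorbing goals, the step size of single and positive nets can be chosen from the precision alone. For general goals, it need only shrink with a power of $\log T$. A small step error does not by itself give such a guarantee, as the original triple nets show.

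Three questions remain. We do not know whether the positional strategies of [8] satisfy the bounds of Theorem 2. We have shown the logarithmic factor to be necessary only at level one. Finally, the lower bound in Theorem 6 uses two players and a non-absorbing goal, and we do not know whether either is essential.

## A Proof of Lemma 1

Rescale the payoffs affinely into $[0,1/2]$, which divides the error by $4b$. Build a game on $L\times\{0,1\}$, with inherited owners, goal $G=L\times\{1\}$ and operator $B'$. Define
$$\Pi x'(l)=x_0(l)\,x'(l,1)+(1-x_0(l))\,x'(l,0).$$

In the general case, both copies of $l$ choose a successor $l'$ as $l$ does, and the new bit is 1 with probability $x_0(l')$. Then $\Pi B'=B\Pi$.

In the nondecreasing case, make every $(l,1)$ a sink. From $(l,0)$, choose $l'$ as before, and keep the bit 0 with probability $(1-x_0(l'))/(1-x_0(l))$. For vectors equal to 1 on $G$ we have $1-\Pi x'(l)=(1-x_0(l))(1-x'(l,0))$, and therefore $\Pi B'x'=B\Pi x'$. All vectors that arise in the flow, in the $p_j$ and in (2) are of this kind.

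In both cases $\Pi$ is linear, has norm 1, and maps $\mathbf 1_G$ to $x_0$. It thus maps the exact and approximate values of the new game to those of the old one, so the new error is at least as large. ∎

## B Proof of Theorem 1

Fix a starting location $l$, a clock strategy for one player, and any strategy for the other. We show that Max's clock strategy guarantees at least $x_n(l)-\eta$, and that Min's guarantees at most $x_n(l)+\eta$. All claims follow from this. For the analysis, we let the play continue beyond the deadline.

For the two-sided choice and for Max's one-sided choice, $S_i\ge c_i\,i\varepsilon$. Since $\rho\le3\varepsilon/2$, induction gives $S_i>0$ and $c_i>0$ for all $i\ge1$. For Min's one-sided choice, $c_i\ge1$. The strategies are therefore well defined.

For $1\le i\le n$, let $\Pr_i$ be the law of the play when ticks have rate $1/c_j$ in each round $j>i$, and rate $1/c_i$ from the start of round $i$ onwards. The true law is $\Pr_n$. Under $\Pr_1$, the $\rho_i$ are independent copies of $\rho$. Expectations below refer to $\Pr_1$, which agrees with both $\Pr_i$ and $\Pr_{i+1}$ until round $i$ starts.

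**The play under $\Pr_1$.** Consider one run of a rule on ticks of rate 1, in which Max chooses at each tick an optimal action for $BR'x$, where $R'$ is the remaining rule. By (2) and induction on the depth, the expectation of $x$ at the final location is at least $Rx$ at the initial one. Hence, under $\Pr_1$, Max's clock strategy ends round 1 in $G$ with probability at least $x_n(l)$. Symmetrically, Min's does so with probability at most $x_n(l)$.

The location at the deadline differs from the location at the end of round 1 only if a tick falls between these two times. If $G$ is absorbing, this can harm Max only when $S_0<0$, and Min only when $S_0>0$. In each relevant case the ticks in between have rate $1/c_1$. The loss is therefore at most $\mathbb E\Delta_0$, where $\Delta_0$ is $|S_0|/c_1$ for the two-sided choice, $(S_0)_-/c_1$ for Max's one-sided choice, and $(S_0)_+/c_1$ for Min's.

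**Changing one rate.** For $1\le i<n$ put $\Delta_i=|S_i/c_i-S_i/c_{i+1}|$. Condition on the history at the start of round $i$. If $c_i=c_{i+1}$, the two conditional laws coincide. Otherwise, the ticks up to the deadline form homogeneous Poisson processes with expected counts $S_i/c_i=i\varepsilon$ and $S_i/c_{i+1}\ge(i-\frac12)\varepsilon$. Given the count, the play up to the deadline has the same law in both cases.

If $N$ is Poisson with mean $s$, then for every set $E$,
$$\Big|\frac{d}{ds}\Pr(N\in E)\Big|=\big|\mathbb E[(N/s-1)\mathbf 1_{N\in E}]\big|\le\frac{\mathbb E|N-s|}{2s}\le\frac1{2\sqrt s}.$$
Writing TV for total variation distance on plays up to the deadline, we obtain
$$\operatorname{TV}({\Pr}_i,{\Pr}_{i+1})\le\frac{\mathbb E\Delta_i}{2\sqrt{(i-1/2)\varepsilon}}.\tag{3}$$

**Part (a).** For Max, the slack $Z_i=S_i/c_i-i\varepsilon$ satisfies $Z_n=0$ and
$$Z_i=(Z_{i+1}+\varepsilon-\rho_{i+1})_+,\qquad\Delta_i=(Z_{i+1}+\varepsilon-\rho_{i+1})_- .$$
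The second identity also holds for $i=0$. Let $W_j=\sum_{r=0}^{j-1}(\rho_{n-r}-\varepsilon)$ and $M_j=\max_{0\le r\le j}W_r$. The recursion gives $\Delta_{n-j}=M_j-M_{j-1}$. The same holds for Min with $-W$ in place of $W$.

Kac's formula [11] states that $\mathbb EM_j=\sum_{r=1}^j\mathbb E(W_r)_+/r$ for a walk with independent, identically distributed, integrable steps. Our walk is centred and $\operatorname{Var}W_j=j\varepsilon\sigma^2$, so $\mathbb E\Delta_{n-j}\le\frac\sigma2\sqrt{\varepsilon/j}$. By (3), the total loss is at most
$$\frac{\sigma\sqrt\varepsilon}{2\sqrt n}+\frac\sigma4\sum_{i=1}^{n-1}g(i),\qquad g(y)=\frac1{\sqrt{(y-1/2)(n-y)}}.$$
Since $g$ is convex, the sum is at most $\int_{1/2}^{n-1/2}g$. The arcsine integral gives $\int_{1/2}^ng<3.2$, and $\int_{n-1/2}^ng\ge\sqrt{2/n}$. As $\sqrt\varepsilon/2\le\sqrt2/4$, the loss is at most $\frac45\sigma$.

**Part (b).** Now $\Delta_i=|\rho_{i+1}-\varepsilon|$ for all $i\ge0$. By (3),
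$$\mathbb E\Delta_0+\operatorname{TV}({\Pr}_1,{\Pr}_m)\le\varepsilon\mu\big(1+\sqrt{m/\varepsilon}\big)\le2\mu\sqrt{m\varepsilon}.$$

It remains to compare $\Pr_m$ with $\Pr_n$. A point process on $[0,T]$ with bounded predictable rate $r$ has relative entropy $\mathbb E\int_0^T(r\ln r-r+1)\,dt$ with respect to the Poisson process of rate 1. For $r=1/c$, the integrand is $\phi(c)/c$, where $\phi(c)=c-1-\ln c$. Round $i>m$ has conditional expected length $c_i\varepsilon$, and $S_m=c_mm\varepsilon$. The relative entropy is therefore
$$H=\varepsilon\sum_{i=m+1}^n\mathbb E\phi(c_i)+m\varepsilon\,\mathbb E\phi(c_m).$$

We have $c_i=\prod_{j=i}^{n-1}(1+Y_j)$, where $Y_j=(\varepsilon-\rho_{j+1})/(j\varepsilon)$. The $Y_j$ are independent, centred and at least $-1/2$. Thus $\mathbb Ec_i=1$. The inequality $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$ gives
$$\mathbb E\phi(c_i)\le\sum_{j=i}^{n-1}\frac{\sigma^2}{j^2\varepsilon}.$$
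The $j$-th term enters $H$ with total weight $(j-m)\varepsilon+m\varepsilon=j\varepsilon$. Hence
$$H\le\sigma^2\sum_{j=m}^{n-1}\frac1j\le2\sigma^2\ln(n/m).$$
Pinsker's inequality gives $\operatorname{TV}(\Pr_m,\Pr_n)\le\sqrt{H/2}\le\sigma\sqrt{\ln(n/m)}$. ∎

## C Proof of Theorem 3

**One forecast.** Let $s\ge\varepsilon^{-4}$ be an integer, and let $\psi(y)=(1-|y|)_+$. The gadget of scale $s$ has a waiting location with payoff 0, where Max may stay or start a counter. The counter moves deterministically through $0,1,\dots,2s$ and then stays. Its location $r$ has payoff $\psi((r-s)/\sqrt s)$.

With time $t$ left, counter location 0 has value $u(t)=\mathbb E\psi((N_t-s)/\sqrt s)$. Here $N_t$ is Poisson with mean $t$ for the exact values, and binomial with parameters $t/\varepsilon$ and $\varepsilon$ for the net.

Both the flow and $A_1$ are nonexpansive, so the residuals $\|Ff(t)\|$ and $\|Fx_i\|$ never increase. They are therefore at most their initial value $s^{-1/2}$. The value $v$ of the waiting location has residual $(u-v)_+$. In both systems it follows that
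$$\max_{t\le T}u(t)-s^{-1/2}\le v(T)\le\max_{t\le T}u(t).$$
For $t\ge4s$, both residuals are also at most $\Pr(N_t\le2s)\le4/t$.

Let $Z$ be standard normal. In the exact system, Chebyshev's inequality gives $u(t)\le1/100$ for $t\le s-11\sqrt s$. For larger $t$, the Berry–Esseen theorem and the symmetry and unimodality of $\psi$ give
$$u(t)\le\mathbb E\psi(\sqrt{t/s}\,Z)+O(s^{-1/2})\le\mathbb E\psi(Z)+O(s^{-1/2}).$$
For the net, at the grid point nearest to $s$, the same theorem gives $u=\mathbb E\psi(\sqrt{1-\varepsilon}\,Z)+O(s^{-1/2})$, uniformly in $\varepsilon$. The two Gaussian expectations differ by $\Omega(\varepsilon)$, and $s^{-1/2}\le\varepsilon^2$. So for $T\ge2s$ the net overestimates $v(T)$ by at least $c\varepsilon$.

**Many forecasts.** Take the synchronous product of the gadgets of scales $s_j=4^j\lceil\varepsilon^{-4}\rceil$, for $1\le j\le m$. At each tick Max chooses an action in every component. The payoff $\Phi$ is the sum of the component payoffs. Let $T=n\varepsilon\in[2s_m,2s_m+1]$, and let $l_0$ be the location where all components wait.

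The operator $B$ acts componentwise on sums, so values and residuals add. Thus
$$x_n(l_0)-f(l_0,T)\ge cm\varepsilon .$$
At time $t$, both residuals are at most
$$\sum_{4s_j>t}s_j^{-1/2}+\sum_{4s_j\le t}\frac{2}{\sqrt{ts_j}}=O(\omega(t)).$$

Let $X_t$ be the location with time $t$ left in the exact game, under any strategy. Between ticks, $f(X_t,t)$ decreases at rate $Ff(X_t,t)$. Transitions are deterministic, so at a tick it increases by at most $Ff(X_t,t)$, evaluated before the tick. Hence $\Phi\le f(l_0,T)+M$, where $M$ is the integral of $Ff(X_t,t)$ against the compensated Poisson process. It has mean zero and variance $O(\int_0^T\omega^2)=O(\ln T)$.

The net computes the values of the discrete process that ticks with probability $\varepsilon$ per step. Under an optimal strategy for $\Phi$, a step from $X$ to $X'$ satisfies
$$x_{i-1}(X')-x_i(X)=(\mathbf 1_{\rm tick}-\varepsilon)\,Fx_{i-1}(X).$$
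Hence $\Phi=x_n(l_0)+M'$, where $M'$ also has mean zero and variance $O(\ln T)$.

Choose $m=\lceil C'/\varepsilon^2\rceil$, so that $\ln T=O(m)$. Let $G$ consist of the locations whose payoff is at least the midpoint of $f(l_0,T)$ and $x_n(l_0)$. For large $C'$, Chebyshev's inequality shows that the exact value for the goal $G$ is at most $1/4$, whereas the net returns at least $3/4$. ∎

## D Proof of Lemma 2

Put $Q_{j,\tau}x=y_j(\tau)/e_j(\tau)$. By homogeneity of $B$,
$$Q_{j,\tau}x=\frac{x}{e_j(\tau)}+\int_0^\tau\frac{e_{j-1}(v)}{e_j(\tau)}\,BQ_{j-1,v}x\,dv .$$
The substitution $u=\ln(e_j(\tau)/e_j(v))$ puts this in the form (2), with timeout $\ln e_j(\tau)$.

By induction on $j$, the duration is at most $\ln e_j(\tau)\le\tau$, because $u+\ln e_{j-1}(v)\le\ln e_j(\tau)$. Also by induction, $\Pr(J=r)=\tau^r/(r!\,e_j(\tau))$ for $r\le j$. So $J$ is a Poisson variable conditioned to be at most $j$. Its mean
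$$\theta_j(\tau)=\tau e_{j-1}(\tau)/e_j(\tau)$$
increases with $j$, and strictly with $\tau$ when $j\ge1$. As $\tau/(1+\tau)\le\theta_k(\tau)\le\tau$, the equation $\theta_k(h)=\varepsilon$ has a unique solution, and $\varepsilon\le h\le4\varepsilon/3$.

For $A_k^+=Q_{k,h}$ we thus have $\mathbb E\rho=\varepsilon$ and $0\le\rho\le h$. Moreover $h-\varepsilon=h^{k+1}/(k!\,e_k(h))$. From $\mathbb E\rho^2\le h\varepsilon$ we get $\sigma^2\le h-\varepsilon$. Also $\varepsilon\mu=2\mathbb E(\rho-\varepsilon)_+\le2(h-\varepsilon)$.

After any tick, the expected number of further ticks is some $\theta_j(v)\le\theta_k(h)=\varepsilon$. The parameter $v$ of the first tick has density at least $1/2$ on $[0,h]$. If $k\ge2$ and $v\ge3\varepsilon/4$, then $\theta_{k-1}(v)\ge v/(1+v)\ge\varepsilon/2$. This proves regularity. ∎

## E Proof of Lemma 3

Since $\mathcal E_{\rm abs}$ is monotone in $T$, we may assume that $T=n\varepsilon$ and $\frac12\ln^2(1/\varepsilon)\le T\le\varepsilon^{1-k}$. In particular, $T$ is large. Let $\Gamma$ be a sum of $k-1$ independent exponential variables of mean 1, and put
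$$\kappa=\frac1{16\sqrt{kT}},\qquad\psi(N)=\operatorname{clip}(\kappa(N-T)),\qquad\alpha=\tfrac12\Pr(\Gamma\le\varepsilon/8).$$
Then $\alpha=\Theta(\varepsilon^{k-1})$ and $\alpha T\le1$.

**The game.** Let $N$ be the total number of ticks in the play. At a tick with index at most $T/2$, if no trade has occurred and no quote is pending, Max may pass or quote a price $y$. Prices come from a finite subset of $[-\frac12,\frac12]$, namely the prices used by the strategy below. After a quote, the following happens.

- With probability $\alpha$, Max buys at once, and the payoff is $U=\psi(N+k-1)-y-\kappa\varepsilon/8$.
- Otherwise the quote is pending. At the $(k-1)$-th following tick, Min may buy, giving $U=y-\psi(N)$, or let the quote lapse.

Without a trade, $U=0$. Locations record the tick count (capped once $\psi=1$), any pending quote and its age, and any trade. This is a finite normed game.

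**The exact game.** Let Min buy exactly when the conditional expectation of $\psi(N)$ exceeds $y$. Consider a quote at tick $r$ with time $s$ left, and put $w(s)=\mathbb E\psi(r+k-1+\operatorname{Poisson}(s))$. The function $w$ is $\kappa$-Lipschitz, and $w(0)=-1$. The expected contribution of this quote to $U$ is
$$\alpha g-(1-\alpha)\,\mathbb E\big[(w(s-\Gamma)-y)_+\mathbf 1_{\Gamma\le s}\big],\qquad g=w(s)-y-\kappa\varepsilon/8 .$$
If $g\le0$, this is nonpositive. If $g>0$, then $s\ge1/(2\kappa)$, and $w(s-\Gamma)-y\ge g$ whenever $\Gamma\le\varepsilon/8$. The contribution is then at most $\alpha g-2\alpha(1-\alpha)g\le0$. So Min guarantees $\mathbb EU\le0$.

**The clock game.** By the induction at the start of Appendix B, $R^nx_0$ is the value of the game that lasts for $n$ independent runs of $R$. Number these rounds $n,\dots,1$. Let $K_j$ be the number of ticks in $j$ runs. Since $J\le k$, it has mean $j\varepsilon$ and standard deviation at most $\sqrt{kT}=1/(16\kappa)$.

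Call the $r$-th tick of the play, occurring in round $i$, an *opportunity* if:

- it is the first tick of its round, and the expected number of further ticks in the round is at least $\varepsilon/2$; and
- $i\ge3n/4$ and $|r-(n-i)\varepsilon|\le1/(4\kappa)$.

Opportunities have index at most $T/2$. By regularity and Chebyshev's inequality, their number $H$ satisfies $\mathbb EH=\Omega(T)$.

At an opportunity define $g_j(q)=\mathbb E\psi(r+k-1+q+K_j)$. This is nondecreasing in $j$, and its increments in $q$ lie in $[0,\kappa]$. For $j\in\{i-1,i-2\}$ and $0\le q\le k$, the argument of $\psi$ has mean within $3/(8\kappa)$ of $T$. By Chebyshev's inequality, these increments are then at least $7\kappa/8$. Also $|g_{i-1}(0)|\le7/16$.

At every opportunity where it is allowed, Max quotes $y=g_{i-1}(0)+\kappa\varepsilon/4$. If he buys, the conditional expectation of $U$ is at least
$$\kappa\varepsilon\big(\tfrac7{16}-\tfrac14-\tfrac18\big)=\kappa\varepsilon/16 .$$

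Suppose instead that Min buys. If she does so in round $i$, her tick is the $k$-th of the round. The round then ends, and the conditional expectation of $\psi(N)$ is $g_{i-1}(0)$. If she buys in a later round, regularity bounds this expectation by
$$g_{i-2}(0)+\kappa\varepsilon\le g_{i-1}(0)+\kappa\varepsilon/8 .$$
Here we used $g_{i-1}(0)=\mathbb Eg_{i-2}(J)\ge g_{i-2}(0)+7\kappa\varepsilon/8$. Every trade therefore has conditional expected payoff at least $\kappa\varepsilon/16$.

A quote blocks only the next $k-1$ ticks, so Max quotes at least $H/k$ times unless a trade occurs. As $\alpha H\le1$, a trade has probability at least $\mathbb E[1-(1-\alpha)^{H/k}]\ge\alpha\mathbb EH/(2k)$. Thus Max guarantees $\mathbb EU\ge\gamma$, where
$$\gamma=\Omega(\alpha T\kappa\varepsilon)=\Omega(\varepsilon^k\sqrt T).$$

**Making the goal absorbing.** Replace the payoff by $-3$ if $N<T/2+k$, and by $U+\psi(N)$ otherwise. All trades precede this threshold, so the new payoff never decreases along a transition. It lies in $[-3,3]$ and is at most $U+\psi(N)$.

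Let $\Psi$ and $\Psi'$ be the expectations of $\psi(N)$ in the exact game and the clock game. The new exact value is at most $\Psi$. A Chernoff bound gives $\Pr(K_n<T/2+k)\le e^{-cT}$, so the new clock value is at least $\Psi'+\gamma-6e^{-cT}$.

Hence either this game, or the plain counter with the nondecreasing payoff $\psi(N)$, has error at least $\gamma/2-3e^{-cT}=\Omega(\varepsilon^k\sqrt T)$. Lemma 1 completes the proof. ∎

## F Proof of Lemma 4

We use the following case of [3, Theorem 1.1], which is proved there with a smaller function in place of $\omega$. Let $B$ be nonexpansive, let $a\in(0,1)$, and let $z_{r+1}=(1-a)z_r+a(Bz_r+b_{r+1})$. If $\|Bz_r-z_0\|\le D$ for all $r$, then
$$\|Fz_r\|\le D\,\omega\big(ra(1-a)\big)+2a\sum_{i=1}^r\|b_i\|\,\omega\big((r-i)a(1-a)\big)+2\|b_{r+1}\|.\tag{4}$$

Put $x_i=A_k^i\mathbf 1_G$, and let $p(t)$ be the continuous curve obtained by joining the functions $p_k$ of successive intervals. By (1), $\dot p=Fp+\delta$, where $\|\delta\|\le2\varepsilon^k\|Fx_i\|$ on the interval that starts at $i\varepsilon$.

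We have $\|Fx_0\|\le1$. Suppose that $\|Fx_i\|\le3\omega(i\varepsilon)$ for all $i<n$, where $t=n\varepsilon\le T$. Then $\|\delta(s)\|\le12\varepsilon^k\omega(s)$ for $s<t$. Variation of constants gives
$$p(s)-f(s)=\int_0^se^{v-s}\big(Bp(v)-Bf(v)+\delta(v)\big)\,dv .$$
By nonexpansiveness and Gronwall's inequality,
$$\|p(s)-f(s)\|\le\int_0^s\|\delta\|\le24\varepsilon^k\sqrt T\le1\qquad(s\le t).$$

In particular, $p$ stays in $[-1,2]^L$. Sample it up to time $t$ with step $a=\varepsilon/M$, for an integer $M$, and continue the sequence with $b_r=0$. This gives an iteration as in (4), with $D=2$. Each $\|b_r\|$ is at most the supremum of $\|\delta\|$ on its step, plus $O(a)$. Letting $M\to\infty$ yields
$$\|Fx_n\|\le2\omega(t)+24\varepsilon^k\int_0^t\omega(s)\,\omega(t-s)\,ds\le2\omega(t)+96\varepsilon^k\le3\omega(t).$$
The last step uses $100\varepsilon^k\le\omega(T)$. Both claims follow by induction. ∎

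## G Proof of Lemma 5

Expanding the definition gives
$$A_2x=\Big(1-\varepsilon+\frac{\varepsilon^2}2\Big)x+\int_0^\varepsilon B(x+vFx)\,dv-\frac{\varepsilon^2}2Bx .$$
Let $a>0$ solve $a+a^2/2=\varepsilon^2/2$, and define
$$\tilde A_2x=(1-\varepsilon+a)x+\int_a^\varepsilon B(x+vFx)\,dv .$$
Then
$$A_2x-\tilde A_2x=-\frac{a^2}2Fx+\int_0^a\big(B(x+vFx)-Bx\big)\,dv,$$
which has norm at most $a^2\|Fx\|\le\frac14\varepsilon^4\|Fx\|$.

The map $x\mapsto x+vFx$ is the rule of depth 1 with timeout $-\ln(1-v)$. The substitution $u=-\ln(1-\varepsilon+v)$ shows that $\tilde A_2$ is a rule of depth 2, with timeout $-\ln(1-\varepsilon+a)=\varepsilon+O(\varepsilon^3)$. It has $\mathbb EJ=\int_a^\varepsilon(1+v)\,dv=\varepsilon$. Since $(1-\varepsilon+v)(1-v)\ge1-\varepsilon$, its duration is at most $-\ln(1-\varepsilon)\le\varepsilon+\varepsilon^2$.

A tick occurs with probability at most $\varepsilon$. Hence $\mathbb E(\rho-\varepsilon)_+=O(\varepsilon^3)$, and so $\mu=O(\varepsilon^2)$. After the first tick, the expected number of further ticks is $v$, which has density 1 on $[a,\varepsilon]$. This gives regularity. ∎

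## H Proof of Theorem 6

The upper bound is Lemma 4. For the lower bound we may assume that $T=n\varepsilon\ge1$. Put
$$K=k-2,\qquad\kappa=\frac1{4\sqrt T},\qquad\alpha=c_0\varepsilon^K,\qquad\gamma=\alpha\kappa\varepsilon,$$
where $c_0\in(0,1]$ is chosen below. Write $x_i=A_k^ix_0$. Interval $i$ is $[i\varepsilon,(i+1)\varepsilon)$, and $p_j$ denotes the level-$j$ approximation in the current interval.

### H.1 Decoys

For each $0\le i<n$, *decoy $i$* consists of four parts.

- A counter $0\to1\to\cdots$ with payoffs $\operatorname{clip}(\kappa(r-i\varepsilon))-b_i$, cut off once these stay constant. Call its first location $w$. The constant $b_i$ is chosen so that $x_i(w)=-\kappa\varepsilon/32$.
- A mirrored counter, in which each payoff $y$ is replaced by $\kappa\varepsilon/4-y$.
- Max locations $d_1,\dots,d_K$ with payoff 0. At $d_r$, Max may stay or move to $d_{r-1}$, where $d_0=w$.
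- A sink with payoff 0.

*Entering* the decoy means moving to $d_K$ with probability $1/2$, to the start of the mirrored counter with probability $\alpha$, and to the sink otherwise. Let $u=t-i\varepsilon$ be the local time of the decoy, where $0\le t<T$. At level $j$, entering has value
$$\xi_j(u)=\tfrac12p_j(d_K)+\alpha\big(\kappa\varepsilon/4-p_j(w)\big).$$

**Lemma 6.** For suitable constants $c_0,c$, small $\varepsilon$ and $T\le c\varepsilon^{-2k}$, the following hold for $0\le j\le k-1$.

(i) If $u\notin[0,\varepsilon)$ or $j=k-1$, then $\xi_j(u)\ge4\gamma\varepsilon(\varepsilon+u_+)$.

(ii) If $u\in[0,\varepsilon)$, then $\xi_j(u)\ge-\gamma$. If $u\in[3\varepsilon/4,\varepsilon)$, then $\xi_{k-2}(u)\le-\gamma/16$.

**Proof.** No transition leaves a decoy, so we can analyse it on its own.

*The counter.* Here $B$ is a shift and $p_j(\tau)=e_j(\tau F)x$. The operator
$$e_j(\tau F)=\sum_{r\le j}\frac{\tau^r}{r!}e_{j-r}(-\tau)B^r$$
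is a random shift, which is zero with probability at least $1-\tau$. For $j=k$ and $\tau=\varepsilon$, the shift has mean and variance $\varepsilon$.

It follows that $0\le Fx_{i'}\le\kappa$ on the counter for all $i'$. By Chebyshev's inequality, $Fx_{i'}(w)\ge3\kappa/4$ when $i'\le n$ and $|i'-i|\varepsilon\le\sqrt T$. So for $j\ge1$ the slope of $p_j(w)$ lies in $[0,\kappa]$, and it is at least $\kappa/2$ for $0\le u\le\sqrt T$. For $u\ge0$ we obtain
$$\kappa\big(\tfrac12\min(u,\sqrt T)-\tfrac{\varepsilon}{32}\big)\le p_j(w)\le\min\big\{\kappa\big(u-\tfrac\varepsilon{32}\big),3\big\},\tag{5}$$
where the lower bound requires $j\ge1$. For $u<0$, monotonicity and (1) give $p_j(w)\le-\kappa\varepsilon/32+O(\kappa\varepsilon^2)<0$.

*Early times.* The locations $d_r$ satisfy
$$\dot p_j(d_r)=\big(p_{j-1}(d_{r-1})-p_{j-1}(d_r)\big)_+ .$$
Their approximations are thus nonnegative, nondecreasing within each interval, and zero for $u\le0$. In interval $i$, induction gives $p_j(d_r)=0$ for $j\le r$, and in particular $p_{k-2}(d_K)=0$. Together with (5), this proves (ii). It also shows that $\xi_j\ge\gamma/32$ for $u\le\varepsilon/4$, which proves (i) in that range.

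*Later times.* We first show that $Fx_{i'}(d_r)\le(r+1)\kappa$ for all $i'$ and $r$. This holds initially, and it always holds for $r=0$. If it holds at $i'$, then (1) gives $x_{i'+1}=x_{i'}+\varepsilon Fx_{i'}+O(\kappa\varepsilon^2)$ on the decoy. Hence, for $r\ge1$,
$$Fx_{i'+1}(d_r)\le(1-\varepsilon)(r+1)\kappa+\varepsilon r\kappa+O(\kappa\varepsilon^2)\le(r+1)\kappa .$$

By (1) again, $p_k-p_{k-1}=O(\kappa\varepsilon^k)$ on the decoy. The continuous functions $D_r=p_k(d_r)$ therefore satisfy
$$\dot D_r\ge D_{r-1}-D_r-O(\kappa\varepsilon^k)\qquad(r\geq 1).$$

Let $u\ge\varepsilon/4$. By (5), $D_0\ge\kappa\min(u,\sqrt T)/8$ throughout $[u/2,u]$. Integrating successively for $r=1,\dots,K$ gives
$$D_K(u)\ge\tfrac\kappa8\min(u,\sqrt T)\,\Pr\big(\operatorname{Poisson}(u/2)\ge K\big)-O(\kappa\varepsilon^k).$$
Put $V(u)=\kappa\min(1,u)^K\min(u,\sqrt T)$. Since $V(u)=\Omega(\kappa\varepsilon^{k-1})$, the error term is negligible. So $p_j(d_K)\ge c_1V(u)$ for $j\in\{k-1,k\}$, with $c_1>0$ independent of $c_0$. If $u\ge\varepsilon$, every level is at least the value at the last grid point, whose local time is at least $u/2$. After decreasing $c_1$, the bound then holds for every $j$.

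By (5), $\alpha p_j(w)\le12\cdot4^Kc_0V(u)$. For small enough $c_0$, we thus have $\xi_j(u)\ge c_1V(u)/4$ in all remaining cases of (i). The required lower bound is at most $20\kappa\varepsilon^ku$. If $u\le\sqrt T$, then $V(u)\ge\kappa(\varepsilon/4)^{k-2}u$, which suffices for small $\varepsilon$. If $u>\sqrt T$, then $V(u)=1/4$ and $20\kappa\varepsilon^ku\le5\varepsilon^k\sqrt T$, which suffices for small $c$. ∎

### H.2 The Game

Add two locations with payoff 0. At $l_R$, Max may stay or move to $l_S$. At $l_S$, Min may move to $l_R$ or enter any decoy. All payoffs of decoy $i$ are raised by a constant $\lambda_i$, defined below. Min can always return to $l_R$, so $f(l_R,T)\le0$.

We first analyse an auxiliary recursion, in which only decoy $i$ is available during interval $i$. We set $\lambda_i=x_i(l_R)$ in this recursion, which defines the constants inductively. In interval $i$ put
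$$z_j=p_j(l_S)-p_j(l_R),\qquad g_j=\big(p_j(l_R)-\lambda_i-\xi_j\big)_+,\qquad\phi(z)=z+z_+ .$$
Then
$$\dot p_j(l_R)=(z_{j-1})_+,\qquad\dot z_j=-g_{j-1}-\phi(z_{j-1}).\tag{6}$$

Let $Z_i=x_i(l_S)-x_i(l_R)$, so that $Z_0=0$. We show by induction that $0\le Z_i\le3\gamma\varepsilon$. Given this for $i$, equation (6), Lemma 6(ii) and induction on $j$ give
$$|z_j|\le4\gamma\varepsilon,\qquad0\le p_j(l_R)-\lambda_i\le4\gamma\varepsilon u\tag{7}$$
for $j\le k$, and $g_j\le2\gamma$ for $j<k$.

By Lemma 6, $g_{k-1}=0$ throughout the interval, whereas $g_{k-2}\ge\gamma/16$ on its last quarter. Put $I(u)=\int_0^ug_{k-2}$. Then $0\le I(u)\le2\gamma u$, and $I\ge\gamma\varepsilon/128$ on the last eighth of the interval. Equation (6) gives
$$|z_{k-1}(u)-Z_i+I(u)|\le8\gamma\varepsilon^2,\qquad Z_{i+1}=Z_i-\int_0^\varepsilon\phi(z_{k-1}).\tag{8}$$
The function $\phi$ has slopes 1 and 2, so
$$Z_i-3\gamma\varepsilon\le\phi(z_{k-1})\le2Z_i+16\gamma\varepsilon^2-I .$$
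For small $\varepsilon$ it follows that
$$(1-2\varepsilon)Z_i+\frac{\gamma\varepsilon^2}{2048}\le Z_{i+1}\le(1-\varepsilon)Z_i+3\gamma\varepsilon^2 .$$

This completes the induction, and shows that $Z_i=\Omega(\gamma\varepsilon)$ once $i\varepsilon\ge1/2$. For these $i$, (8) gives $z_{k-1}=\Omega(\gamma\varepsilon)$ on an initial segment of length $\Omega(\varepsilon)$. By (6), $x_{i+1}(l_R)-x_i(l_R)=\Omega(\gamma\varepsilon^2)$. The remaining increments are nonnegative, and therefore
$$x_n(l_R)=\Omega(n\gamma\varepsilon^2)=\Omega(\varepsilon^k\sqrt T).$$

It remains to make all decoys available in every interval. The sequence $\lambda_i$ is nondecreasing. By (7), at local time $u$ of any decoy $i'$ we have
$$p_j(l_R)\le\lambda_{i'}+4\gamma\varepsilon(\varepsilon+u_+).$$
By Lemma 6(i), entering decoy $i'$ outside interval $i'$ is never better for Min than moving to $l_R$, at any level $j\le k-1$. So the auxiliary recursion coincides with the net on the full game.

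Finally, $0\le\lambda_i\le4\gamma\varepsilon T\le1$, so all payoffs are bounded by an absolute constant. Lemma 1 gives $\mathcal E(A_k,T)=\Omega(\varepsilon^k\sqrt T)$. ∎
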